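\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{remark}[thm]{Remark}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title{\bf On permanent currents in generic convex superconductors, for every value of the Ginzburg-Landau parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies the three-dimensional Ginzburg-Landau energy with no applied field, the induced field being counted in the whole space. We prove that every convex body can be approximated, in the Hausdorff distance, by a non-smooth convex body with the following property. For every Ginzburg-Landau parameter $\kappa>0$ and every sufficiently small penetration depth $\ep$, it carries at least $c\,\ep^{-1/16}$ gauge-inequivalent local minimizers with non-zero current. The constant $c$ and the threshold for $\ep$ depend on $\kappa$, but the body does not. The proof uses a dual formula for the exterior field and direct comparison arguments. In the last section we deduce that, for a Baire-generic convex body and every $\kappa>0$, the number of such states is unbounded as $\ep\to0$.
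\end{abstract}

\section{Introduction}

A permanent current is a stable superconducting state in which a current flows although no field is applied. We show that a generic convex shape in $\R^3$ carries such states at suitable large sizes, whatever the material.

Our starting point is the article of Botelho \cite{Bo}, which attaches dual problems to local minimizers of the full Ginzburg-Landau functional and seeks conditions under which critical points of such functionals are global minimizers. The simplest case of the underlying question is a convex sample in zero field, where the global minimizers carry no current. For planar samples this case was settled by Jimbo and Sternberg \cite{JS}: there is no other stable state. No result of these two articles is used in our proofs.

Let us recall the model. By a \emph{sample} we mean a non-empty, bounded, open and convex set $\Omega\subset\R^3$. The energy of an order parameter $\phi$ and a magnetic potential $A$ is
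\begin{equation}\label{J}
J(\phi,A)=\int_\Omega\Big(\frac12|D_A\phi|^2+\frac{\kappa^2}{4\ep^2}(1-|\phi|^2)^2\Big)dy+\frac{\ep^2}{2}\int_{\R^3}|B|^2\,dy,
\end{equation}
where $D_A=\nabla-\ii A$ and $B=\curl A$. It is defined on
$$U=H^1(\Omega;\mathbb C)\times\dot H^1(\R^3;\R^3),\qquad \dot H^1=\{A\in L^6:\nabla A\in L^2\}.$$
The parameter $\kappa$ depends on the material, which is of type I if $\kappa<1/\sqrt2$ and of type II if $\kappa>1/\sqrt2$. The number $\ep$ is the penetration depth, so that letting $\ep\to0$ amounts to enlarging the sample while keeping its shape and material. With the current $j=\im(\bar\phi D_A\phi)$ and the outer normal $\mathbf n$, critical points solve
$$\left\{\begin{array}{ll}
-D_A\cdot D_A\phi=\kappa^2\ep^{-2}(1-|\phi|^2)\phi&\text{in }\Omega,\\
\ep^2\curl B=j\,1_\Omega&\text{in }\R^3,\\
D_A\phi\cdot\mathbf n=0&\text{on }\partial\Omega.
\end{array}\right.$$
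A \emph{permanent current} is a local minimizer of $J$ in $U$ with $j\not\equiv0$. We write $\mathcal N(\Omega,\kappa,\ep)$ for the number of permanent currents modulo the gauge transformations $(\phi,A)\mapsto(e^{\ii\chi}\phi,A+\nabla\chi)$.

Permanent currents were found in ring-like domains by Rubinstein and Sternberg \cite{RS} and by Jimbo and Zhai \cite{JZ}. Montero, Sternberg and Ziemer \cite{MSZ} and, with the magnetic field, Jerrard, Montero and Sternberg \cite{JMS} found stable vortices for large $\kappa$ near chords which are isolated local minimizers of length. Convex bodies have no such chords. Convexity is also the classical hypothesis which rules out stable patterns. This is so for scalar equations \cite{CH,Ma}, for the Ginzburg-Landau equation without magnetic field in every dimension \cite{JM}, and for the planar magnetic problem \cite{JS}; see \cite{Ch} for analogues on spheres. Interaction energies of vortex lines have been derived in \cite{CJ,RSS}, again in regimes corresponding to $\kappa\to\infty$.

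Our results hold for every fixed $\kappa$.

\begin{thm}\label{main}
Let $K\subset\R^3$ be a sample and let $\delta>0$. There is a sample $\Omega$, containing $K$ and contained in its $\delta$-neighborhood, with the following property. For every $\kappa>0$ there are $c,\ep_0>0$ such that
$$\mathcal N(\Omega,\kappa,\ep)\ge c\,\ep^{-1/16}\qquad\text{for all }0<\ep<\ep_0.$$
\end{thm}

Thus the shape does not have to be tuned to the material or to the size. One shape serves for every material and for all large sizes.

\begin{thm}\label{generic}
Give the set of samples the Hausdorff distance. For every integer $m\ge1$ there is an open and dense set $\mathcal G_m$ of samples such that, for each $\Omega\in\mathcal G_m$ and each $\kappa\in[1/m,m]$, one has $\mathcal N(\Omega,\kappa,\ep)\ge m$ for some $\ep<1/m$.

Consequently, all samples in a dense $G_\delta$ set satisfy
$$\limsup_{\ep\to0}\mathcal N(\Omega,\kappa,\ep)=\infty\qquad\text{for every }\kappa>0.$$
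\end{thm}

\begin{remark}
The sample in Theorem \ref{main} is not smooth. Each $\mathcal G_m$, being open and dense, contains smooth samples arbitrarily close to any given one. We make no claim about a prescribed shape, such as the exact ball, and we do not estimate $\ep_0$.
\end{remark}

We close this section with some notation. A \emph{state} in a region of $\R^2$ or $\R^3$ is a pair $u=(\phi,A)$ with $|\phi|\le1$ such that $\nabla\phi$, $A$ and $B$ are square integrable on bounded sets. Its energy density and vorticity are the gauge-invariant quantities
\begin{align*}
e&=\tfrac12|D_A\phi|^2+\tfrac{\kappa^2}{4\ep^2}(1-|\phi|^2)^2+\tfrac{\ep^2}2|B|^2,\\
\mu&=\curl j+B=\im(\overline{D_A\phi}\times D_A\phi)+(1-|\phi|^2)B.
\end{align*}
The field $\mu$ is divergence free, $|\mu|\le C(\kappa)e$ and $|j|^2\le2e$. The \emph{support} of a state is the support of $e$.

\section{An informal outline of the construction}

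This section is only a guide to the proof. For small $\ep$ a vortex is a line under tension, and between two parallel faces it can be translated at almost no cost. Seen from outside, its ends are magnetic monopoles, as observed by Pearl \cite{Pe}. Their energy $E$ enters at order $\ep^2$ and decides the positions of the lines. Tilting a face by an angle of order $\ep^2$ adds an arbitrary linear function to $E$. It is therefore enough to find a system of lines, compatible with convexity, at which the Hessian of $E$ is positive definite.

Two effects make this possible. First, the exterior field is singular at an edge of the sample, and this can make $E$ convex under translations of all positive and of all negative lines (Section 4). Second, the Coulomb interaction of two like lines is convex if their upper ends and their lower ends are separated in perpendicular directions. This lets us lock together all lines of one sign (Section 5).

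In Section 6 we build a sample with infinitely many small copies of this system, each with its own tilt. Sections 7 and 8 pass from $E$ to $J$ by constrained minimization, in the spirit of \cite{KS,MSZ,JMS}. We never expand the energy to order $\ep^2$. We cut out each vortex, move it, and compare. For this reason no information on the vortex profile is needed, and $\kappa$ is arbitrary.

\section{A dual formula for the exterior field}

Let $O\ne\R^3$ be open and convex, and put $O^e=\R^3\setminus\overline O$. From each $y\in O^e$ there starts a hemisphere of rays which stay in $O^e$. Hence
$$|\psi(y)|\le\frac1{2\pi}\int_{O^e}\frac{|\nabla\psi(y')|}{|y-y'|^2}\,dy'\qquad\text{for }\psi\in C_c^\infty(\R^3).$$
The Hardy-Littlewood-Sobolev inequality gives $\|\psi\|_{L^6(O^e)}\le C\|\nabla\psi\|_{L^2(O^e)}$, with a universal constant.

A \emph{charge} is an element $\sigma$ of the dual of $\dot H^1(O^e)$. Its Hilbert norm is given by
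\begin{equation}\label{norm}
\|\sigma\|^2=\sup_{\psi\in C_c^\infty(\R^3)}\Big\{2\sigma(\psi)-\int_{O^e}|\nabla\psi|^2\Big\},
\end{equation}
and its \emph{potential} is its Riesz representative. A function $f\in L^{6/5}(O^e)$ is a charge, with $\|f\|\le C\|f\|_{L^{6/5}}$.

\begin{thm}\label{dual}
Let $u$ be a state in a sample $\Omega$. Then $\sigma_u(\psi)=\int_\Omega B\cdot\nabla\psi$ is a charge carried by $\partial\Omega$. The linear map $B\mapsto\sigma_u$ satisfies
\begin{equation}\label{trace}
\|\sigma_u\|\le C\|B\|_{L^2(\Omega)},
\end{equation}
with the same $C$ for all dilates of $\Omega$. The least value of $J$ among the elements of $U$ which are gauge equivalent to $u$ in $\Omega$ is
$$\hat J(u)=\int_\Omega e+\frac{\ep^2}2\|\sigma_u\|^2.$$
\end{thm}

\begin{proof}
Since $B$ is divergence free, $\sigma_u(\psi)$ depends only on the trace of $\psi$. Extending $\psi$ from $\Omega^e$ into $\Omega$ gives (\ref{trace}), which is scale invariant.

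For an element of $U$ we have $\sigma_u(\psi)=-\int_{\Omega^e}B\cdot\nabla\psi$, so $J\ge\hat J$. Conversely, let $\varphi$ be the potential of $\sigma_u$. The field equal to $B$ in $\Omega$ and to $-\nabla\varphi$ in $\Omega^e$ is divergence free. It is therefore the curl of some $\tilde A\in\dot H^1$, and $\tilde A-A$ is a gradient in $\Omega$. This gives equality.
\end{proof}

Fix a smooth radial function $\rho\ge0$, supported in the unit ball, with integral $2$. Put $\rho^h=h^{-3}\rho(\cdot/h)$ and $\rho^h_p=\rho^h(\cdot-p)$. These functions, and convolutions with them, are always restricted to $O^e$.

\begin{thm}\label{smooth}
Let $\sigma$ be a charge carried by a compact set $F\subset\partial O$. Assume that $O$ coincides with a half-space within distance $2h$ of each point of $F$. Then:
\begin{enumerate}
\item[(i)] $\langle\sigma,\sigma'\rangle=\langle\rho^h*\sigma,\sigma'\rangle$ for every charge $\sigma'$ carried at distance greater than $h$ from $F$;
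\item[(ii)] $\|\sigma\|^2-\|\rho^h*\sigma\|^2$ does not change when the parts of $\sigma$ lying on different faces are translated along these faces, as long as the assumption remains true.
\end{enumerate}
\end{thm}

\begin{proof}
The decaying radial solution of $-\Delta w=2\delta_0-\rho^h$ vanishes for $|y|\ge h$. By reflection in the faces, the potential of $\sigma-\rho^h*\sigma$ is $w*\sigma$. This gives (i). It also shows that the difference in (ii) equals $(\sigma+\rho^h*\sigma)(w*\sigma)$, which is a sum of translation-invariant terms, one for each face.
\end{proof}

We say that $O_n\to O$ if every compact subset of $O$, respectively of $O^e$, eventually lies in $O_n$, respectively in $O_n^e$.

\begin{thm}\label{limit}
Let $O_n$ be open convex sets, and let $P_n^1,\dots,P_n^m$ be points whose mutual distances tend to infinity. Assume that $O_n-P_n^a\to O^a$, a wedge or a half-space. Let $f_n^a$ be functions on $(O_n-P_n^a)^e$, extended by zero, with $f_n^a\to f^a$ in $L^{6/5}$. Then $f_n=\sum_af_n^a(\cdot-P_n^a)$ satisfies
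$$\|f_n\|^2\to\sum_a\|f^a\|^2.$$
Moreover, given any tolerance, there are fixed $\psi^a\in C_c^\infty(\R^3)$ such that $\psi_n=\sum_a\psi^a(\cdot-P_n^a)$ is within this tolerance of the potential of $f_n$, in $\dot H^1(O_n^e)$, for all large $n$.
\end{thm}

\begin{proof}
Let $\varphi_n$ and $\varphi^a$ be the potentials of $f_n$ and $f^a$. Expanding the square, we find
\begin{equation}\label{square}
\int_{O_n^e}|\nabla(\varphi_n-\psi_n)|^2=\|f_n\|^2-\sum_a\|f^a\|^2+\sum_a\int_{(O^a)^e}|\nabla(\varphi^a-\psi^a)|^2+o(1).
\end{equation}
By density, $\liminf\|f_n\|^2\ge\sum\|f^a\|^2$.

The $\varphi_n$ are bounded in $L^6$ and have bounded Dirichlet integrals. Along a subsequence, their translates by $P_n^a$ converge weakly to elements of $\dot H^1((O^a)^e)$. We pass to the limit in $\|f_n\|^2=2\int f_n\varphi_n-\int|\nabla\varphi_n|^2$, using lower semicontinuity on disjoint balls and (\ref{norm}). This gives $\limsup\|f_n\|^2\le\sum\|f^a\|^2$. The last assertion now follows from (\ref{square}).
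\end{proof}

\section{A convexity property of charges near an edge}

Fix $t>0$ and consider
$$W_0=\{y_3<0\},\qquad W_1=\{y_3<\min(0,ty_1)\},\qquad W_2=\{y_3<\min(0,ty_2)\}.$$
We mark the corresponding norms and scalar products by the index $n=0,1,2$. The quadrant $\Pi=(0,\infty)^2$ of the plane $y_3=0$ is a flat part of all three boundaries. For $p,p'\in\Pi$ and small $h$ put
$$S_n(p,p')=\langle\rho^h_p,\rho^h_{p'}\rangle_n-\langle\rho^h_p,\rho^h_{p'}\rangle_0.$$
The potential of $\rho_p^h-\rho_p^{h'}$ is radial, compactly supported and the same for all $n$. Hence $S_n$ does not depend on $h$. It is smooth, because $p\mapsto\rho^h_p$ is smooth with values in $L^{6/5}$. The term $\langle\rho^h_p,\rho^h_{p'}\rangle_0$ depends only on $p-p'$, and it equals $1/(2\pi|p-p'|)$ when $|p-p'|>2h$.

Let $\nu_+,\nu_-$ be finite positive measures with disjoint compact supports in $\Pi$, and let $v=(v_+,v_-)\in\R^2\times\R^2$. Let $Q_n(v)$ be the second derivative at $s=0$ of
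$$-\frac1{2\pi}\iint\frac{d\nu_+(p)\,d\nu_-(p')}{|p-p'+s(v_+-v_-)|}+\frac12\sum_{a,a'=\pm}aa'\iint S_n(p+sv_a,p'+sv_{a'})\,d\nu_a(p)\,d\nu_{a'}(p').$$
With $f_\pm=\rho^h*\nu_\pm$ and $h$ small, this function differs by a constant from $\frac12\|f_+(\cdot-sv_+)-f_-(\cdot-sv_-)\|_n^2$. Therefore
\begin{equation}\label{Q}
Q_n(v)=\|v_+\!\cdot\!\nabla f_+-v_-\!\cdot\!\nabla f_-\|_n^2+\big\lang f_+-f_-,\,(v_+\!\cdot\!\nabla)^2f_+-(v_-\!\cdot\!\nabla)^2f_-\big\rangle_n.
\end{equation}

\begin{thm}\label{edge}
For every $t>0$ there are positive measures $\nu_\pm$, with finite and disjoint supports in $\Pi$, for which $Q_1+Q_2$ is positive definite on $\R^4$.
\end{thm}

\begin{proof}
\emph{A planar computation.} The cross-section of $W_1^e$ is a sector of angle $\pi/\beta$, where $\beta=\pi/(\pi+\arctan t)\in(1/2,1)$. That of $W_0^e$ corresponds to $\beta=1$. For bounded, compactly supported functions of mean zero on the sector, define the planar norm as in (\ref{norm}). By conformal mapping, the Neumann kernel of the sector is
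$$-\frac1{2\pi}\log\big(|w^\beta-w'^\beta|\,|w^\beta-\overline{w'^\beta}|\big).$$

For small $\gamma>0$, place radial bumps with small radii and with masses
$$(m_1,m_2,m_3)=(-\gamma,\,1+\gamma,\,-1)$$
at the points $(X_1,X_2,X_3)=(\gamma+a_-,\,1+a_+,\,2+a_-)$ of the horizontal side. By reflection and the mean value property, half of their squared norm is, up to a constant,
$$G_\beta(a_+,a_-)=-\frac1\pi\sum_{i<l}m_im_l\log(X_l^\beta-X_i^\beta)+\frac{1-\beta}{2\pi}\sum_im_i^2\log X_i.$$
At $a_\pm=0$, as $\gamma\to0$, the derivatives $\partial_+^2G_\beta$ and $\partial_+\partial_-G_\beta$ stay bounded, while
$$\partial_-^2G_\beta=\frac{\beta(1-\beta)}\pi\big(1-2^{-\beta}+o(1)\big)\gamma^{\beta-1}+O(1).$$
Let $H$ be the Hessian form of $G_\beta+G_1$ at $0$, with $\beta<1$ as above. We may fix $\gamma$ so small that
\begin{equation}\label{planar}
H(a_+,a_-)+H(a_-,a_+)>0\qquad\text{for }(a_+,a_-)\ne0.
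\end{equation}

\emph{Long segments.} Let $f$ be a planar function as above. Its product with $1_{[0,\ell]}(y_2)$ has squared norm $\ell\|f\|^2+o(\ell)$ as $\ell\to\infty$. The upper bound follows by slicing (\ref{norm}). The lower bound follows from test functions $\psi(y_1,y_3)\chi(y_2/\ell)$. By polarization, scalar products behave in the same way.

Now put the line densities $m_1,m_2,m_3$ on three segments with $y_1=\gamma,1,2$, where $y_2$ runs through a common interval of length $\ell$. Let $\nu_\pm$ be the positive and negative parts, and let $Q^\ell$ be the corresponding form $Q_1+Q_0$. Each of $f_+-f_-$, $\partial_1f_\pm$ and $\partial_1^2f_\pm$ is a product of the kind just considered, up to an error bounded in $L^{6/5}$. Every derivative of $f_\pm$ which involves $\partial_2$ is itself bounded in $L^{6/5}$. By (\ref{Q}),
$$\ell^{-1}Q^\ell(v)\to H(v_+\cdot\mathbf e_1,\,v_-\cdot\mathbf e_1).$$

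\emph{Four copies.} Take this group of segments, a copy with the signs reversed, and the mirror images of these two under $y_1\leftrightarrow y_2$. Each group has its own form: $Q_1+Q_0$ for the first two and $Q_2+Q_0$ for the last two. By (\ref{planar}), the sum of the four forms is positive definite for large $\ell$. Fix such an $\ell$.

Move the groups along their edges, far from the corner of $\Pi$ and from each other. Seen from any one group, one of $W_1,W_2$ stays the same and the other tends to $W_0$. By Theorem \ref{limit}, polarization and (\ref{Q}), the form $Q_1+Q_2$ of the whole arrangement tends to the sum of the four forms. It is therefore eventually positive definite. This persists when the segments are replaced by fine Riemann sums.
\end{proof}

\section{A stable system of unit charges}

Given signs $q_1,\dots,q_N$ and distinct points $p_1,\dots,p_N\in\Pi$, define
$$E_n(p)=\frac1{2\pi}\sum_{i<l}\frac{q_iq_l}{|p_i-p_l|}+\frac12\sum_{i,l}q_iq_lS_n(p_i,p_l).$$
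For small $h$ this equals $\frac12\|\sum q_i\rho^h_{p_i}\|^2_n$, up to a constant. In the next statement, $p_i$ and $-p_i'$ will be the upper and lower ends of the $i$-th vortex.

\begin{thm}\label{system}
For every $t>0$ there are signs $q_1,\dots,q_N$ and points $p_i,p_i'\in\Pi$ with the following properties.
\begin{enumerate}
\item[(a)] For $i\ne l$, the vectors $p_i-p_l$ and $p_i'-p_l'$ are linearly independent.
\item[(b)] The function $E(x)=E_1(p+x)+E_2(p'-x)$ of $x\in(\R^2)^N$ has a positive definite Hessian at $x=0$.
\item[(c)] There are affine functions $a_i,a_i'$ on $\R^2$, both with gradient $p_i+p_i'$, such that
$$a_i(p_i)>a_l(p_i)\quad\text{and}\quad a_i'(p_i')>a_l'(p_i')\qquad\text{for }l\ne i.$$
\end{enumerate}
\end{thm}

\begin{proof}
Conditions (b) and (c) are open, and (a) is generic. So it suffices to obtain (b) and (c).

\emph{Sites.} Take $\nu_\pm$ from Theorem \ref{edge}. Draw two disjoint smooth simple arcs in $\Pi$, one through the atoms of each measure. Subdivide the arcs by points $c_\alpha$, called sites, which include the atoms. We write $\alpha+1$ for the successor of $\alpha$ on its arc. If the subdivision is fine enough, then
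\begin{equation}\label{gabriel}
(c_\nu-c_\alpha)\cdot(c_\nu-c_{\alpha+1})>0\qquad\text{for every site }\nu\ne\alpha,\alpha+1.
\end{equation}
Give the new sites such small positive masses that $Q_1+Q_2$ remains positive definite. Every site now has a mass $m_\alpha>0$ and the sign of its arc.

At each site choose an orthonormal basis $f_\alpha,f_\alpha'$ of $\R^2$ such that, with $u_\alpha^\pm=c_{\alpha\pm1}-c_\alpha$,
\begin{equation}\label{frame}
\tfrac54\,u^+_\alpha\cdot f_\alpha'>|u^+_\alpha\cdot f_\alpha|,\qquad\tfrac54\,u^-_\alpha\cdot f_\alpha>|u^-_\alpha\cdot f'_\alpha|.
\end{equation}
At the end of an arc only one condition is present. Such a basis exists. Indeed, with absolute values on the left, each condition allows more than half of the unoriented directions of $f_\alpha$, and the signs of $f_\alpha$ and $f_\alpha'$ can then be adjusted separately.

\emph{Vortices.} Let $M$ be large and then $h$ small. At site $\alpha$ we place $M_\alpha=2\lceil Mm_\alpha\rceil$ vortices, called members, with
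$$p_i=c_\alpha+h\vartheta_if_\alpha,\qquad p_i'=c_\alpha+h\vartheta_if'_\alpha.$$
The numbers $\vartheta_i$ are distinct. Half of them lie in $[1-\gamma_0,1]$ and half in $[-1,-1+\gamma_0]$, where $\gamma_0$ is a small absolute constant. For each pair of consecutive sites we add one vortex, called a link, with
$$p_i=c_\alpha+\tfrac54hf'_\alpha,\qquad p_i'=c_{\alpha+1}+\tfrac54hf_{\alpha+1}.$$
Every vortex has the sign of its arc.

\emph{Proof of (b).} The Hessian of $E$ is $(2\pi h^3)^{-1}\mathcal A+\mathcal B_h$. Here $\mathcal A$ comes from the Coulomb terms between ends at the same site and does not depend on $h$, while $\mathcal B_h$ has a limit $\mathcal B_0$ as $h\to0$.

The Hessian of $1/|\cdot|$ at $w$ is $H_w(v)=|w|^{-5}(3(w\cdot v)^2-|w|^2|v|^2)$. Since $f_\alpha\perp f'_\alpha$, two members of one site contribute
$$|\vartheta_i-\vartheta_l|^{-3}|x_i-x_l|^2\ge\tfrac18|x_i-x_l|^2$$
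to $\mathcal A$. The upper end of a link $l$ contributes $\sum_iH_{w_i}(x_l-x_i)$, where $w_i=\frac54f'_\alpha-\vartheta_if_\alpha$ and $i$ runs over the members. The forms $H_{w_i}$ are bounded. Their average is within $C\gamma_0$ of
$$\Big(\frac{16}{41}\Big)^{5/2}\Big(\frac7{16}(v\cdot f_\alpha)^2+\frac{17}8(v\cdot f'_\alpha)^2\Big),$$
and so it is uniformly positive definite. The lower end of a link behaves in the same way.

Let $\bar x_\alpha$ be the mean of $x_i$ over the members of $\alpha$. Put $Y^2=\sum_i|x_i-\bar x_\alpha|^2$ over these members and $Z^2=\sum_l|x_l-\bar x_\alpha|^2$ over the one or two adjacent links. The contribution of site $\alpha$ to $\mathcal A$ is at least
$$cM_\alpha(Y^2+Z^2)-C\sqrt{M_\alpha}\,YZ-CY^2.$$
Hence, for large $M$, the form $\mathcal A$ is non-negative. Its kernel consists of the vectors with $x_i=v_+$ for all positive vortices and $x_i=v_-$ for all negative ones.

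On this kernel $\mathcal B_0$ is the sum of the forms $Q_1$ and $Q_2$ computed with masses $M_\alpha$ or $M_\alpha+1$. After division by $4M^2$ it tends to the form with masses $m_\alpha$. So it is positive definite for large $M$. Fixing such an $M$, we obtain (b) for all small $h$.

\emph{Proof of (c).} Choose small numbers $\gamma_\alpha$, strictly increasing along each arc, and put $l_\alpha(p)=2c_\alpha\cdot p-|c_\alpha|^2+\gamma_\alpha$. If $p_i$ belongs to site $\alpha$, we determine $a_i$ by
$$a_i(p_i)=l_\alpha(p_i)+\begin{cases}\frac12h^2\vartheta_i^2&\text{for a member,}\\h^{3/2}&\text{for a link.}\end{cases}$$
If $p_i$ and $p_l$ belong to the same site $\alpha$, then
$$a_i(p_i)-a_l(p_i)=\begin{cases}
\frac12h^2(\vartheta_i-\vartheta_l)^2&\text{if both are members,}\\
h^{3/2}+O(h^2)&\text{if $i$ is the link,}\\
h\,u_\alpha^+\cdot(\frac54f'_\alpha-\vartheta_if_\alpha)+O(h^{3/2})&\text{if $l$ is the link.}
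\end{cases}$$
By (\ref{frame}), all three are positive for small $h$.

Suppose next that $p_i$ belongs to site $\nu$ and $p_l$ to site $\alpha\ne\nu$. Let $\alpha'\in\{\alpha,\alpha+1\}$ be the site of $p'_l$. As $h\to0$,
$$a_i(p_i)-a_l(p_i)\to(c_\nu-c_\alpha)\cdot(c_\nu-c_{\alpha'})+\gamma_\nu-\gamma_\alpha.$$
If $\nu\ne\alpha'$, this is positive by (\ref{gabriel}) and the smallness of the $\gamma$'s. If $\nu=\alpha'=\alpha+1$, it is positive because the $\gamma$'s increase.

The functions $a'_i$ are obtained in the same way, after reversing the arcs and exchanging $f_\alpha$ with $f'_\alpha$.
\end{proof}

\section{The convex sample}

In this section we define the sample of Theorem \ref{main}. Nothing here depends on $\kappa$.

After a similarity and a change of $\delta$, we may assume that $\pm(1-\delta)\mathbf e_3$ are the ends of a diameter of $K$, with $0<\delta<1/2$. Then $K\subset\{|y_3|<1-\delta,\ |y|<2\}$. It suffices to find $\Omega$ between $K$ and its open $2\delta$-neighborhood $K_{2\delta}$.

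Take the system of Theorem \ref{system} with $t=\delta/2$, and put $b=(b_1,\dots,b_N)=\nabla E(0)$. Fix $r>0$ so small that the closed discs of radius $6r$ about $p_i$ and $p_i'$ lie in $\Pi$, the inequalities in (c) persist on them, and
\begin{equation}\label{apart}
|s(p_i-p_l)-(1-s)(p_i'-p_l')|>12r\qquad(i\ne l,\ 0\le s\le1).
\end{equation}
The last condition can be met by (a).

The $k$-th copy of the system will have offset, size and tilt
$$\omega_k=k^{-3},\qquad\lambda_k=k^{-5},\qquad\theta_k=k^{-22}.$$
For $\xi,p\in\R^2$ put
$$g_k(\xi)=\omega_k(\xi_1+\xi_2)-\tfrac12\omega_k^2,\qquad a_{k,i}(p)=a_i(p)+2\theta_k\lambda_k^{-1}\,b_i\cdot(p-p_i).$$
For a large integer $k_0$, define the convex functions
\begin{align*}
g(\xi)&=\sup_{k\ge k_0,\ i}\Big\{g_k(\xi)+\lambda_k^2\,a_{k,i}\Big(\frac{\xi-\omega_k\mathbf e_2}{\lambda_k}\Big)\Big\},\\
g'(\xi)&=\sup_{k\ge k_0,\ i}\Big\{g_k(\xi)+\lambda_k^2\,a'_i\Big(\frac{\xi-\omega_k\mathbf e_1}{\lambda_k}\Big)\Big\}.
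\end{align*}
The sample $\Omega$ is the set of points $(\xi,y_3)\in K_{2\delta}$ with
$$y_3<1+\min\big(t\xi_1,-\tfrac12g(\xi)\big),\qquad-y_3<1+\min\big(-t\xi_2,-\tfrac12g'(-\xi)\big).$$
It is open and convex, and it contains $K$ if $k_0$ is large. To examine the $k$-th copy, we put
$$\Omega_k=\lambda_k^{-1}\Omega,\qquad P_k=\lambda_k^{-1}(\omega_k\mathbf e_2,1),\qquad P_k'=-\lambda_k^{-1}(\omega_k\mathbf e_1,1).$$

\begin{thm}\label{geometry}
If $k_0$ is fixed large enough, the following statements hold as $k\to\infty$.
\begin{enumerate}
\item[(i)] $\Omega_k-P_k\to W_1$ and $\Omega_k-P_k'\to-W_2$.
\item[(ii)] For each $i$ there are Cartesian coordinates $(y',z)$, whose directions tend to the standard ones, in which
$$\Omega_k\cap\{|y'|<5r\}=\{|y'|<5r,\ 0<z<L_i-\theta_k\tilde b_i\cdot y'\}.$$
Here $L_i\sim2k^5$ and $\tilde b_i\to b_i$. The ends of the axis $y'=0$ are $P_k+p_i+o(1)$ and $P_k'-p_i'+o(1)$.
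\item[(iii)] These $N$ cylinders are disjoint. After scaling back to $\Omega$, cylinders belonging to different large values of $k$ are also disjoint.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\xi=\omega_k\mathbf e_2+\lambda_kp$, with $p$ in a bounded set. Let $k'\ge k_0$, $k'\ne k$, and $\Delta=|\omega_k-\omega_{k'}|$. Since $\Delta\ge c\min(k,k')^{-4}$, we have $\lambda_k\le C\Delta/k$ and $\lambda_{k'}\le C\Delta/k_0$. Now
$$g_k(\xi)-g_{k'}(\xi)=\tfrac12\Delta^2+O(\lambda_k\Delta|p|).$$
The term added to $g_{k'}$ in the definition of $g$ is at most $C\lambda_{k'}(\lambda_{k'}+\Delta+\lambda_k|p|)$, and the term added to $g_k$ is $O(\lambda_k^2)$. So the index $k'$ does not contribute to the supremum, and
$$g(\xi)=g_k(\xi)+\lambda_k^2\max_ia_{k,i}(p)=O(\omega_k^2)=o(\lambda_k).$$
The same computation applies to $g'$. This proves (i).

As $a_{k,i}\to a_i$, the maximum equals $a_{k,i}(p)$ for $|p-p_i|\le6r$. Likewise, $a_i'$ is the largest of the $a'_l$ within $6r$ of $p_i'$. This gives two faces of $\Omega$. Apart from the tilt, both are perpendicular to $(w/2,1)$, where
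$$w=\omega_k(\mathbf e_1+\mathbf e_2)+\lambda_k(p_i+p_i').$$
Start on the upper face above $\omega_k\mathbf e_2+\lambda_kp_i$ and descend in this direction. The lower face is reached after a vertical distance $2+O(\omega_k^2)$, at the horizontal position $-\omega_k\mathbf e_1-\lambda_kp_i'+O(\omega_k^3)$. We take this segment as the axis. In $\Omega_k$ the tilt lowers the upper face by $\theta_kb_i\cdot(p-p_i)$. Convexity now gives (ii).

At relative height $s\in[0,1]$, the horizontal position of the axis in $\Omega$ is
$$\omega_k\big(s\mathbf e_2-(1-s)\mathbf e_1\big)+\lambda_k\big(sp_i-(1-s)p_i'+o(1)\big).$$
So (iii) follows from (\ref{apart}) and from $\lambda_k+\lambda_{k'}\le C\Delta/\min(k,k')$.
\end{proof}

\section{Two auxiliary results on cutting a state}

From now on $\kappa>0$ is fixed, and constants may depend on it. Let $S$ be one of the following sets, where $s\ge\ep$:
\begin{itemize}
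\item a planar square of side at least $\ep$;
\item a planar ring $s<|y|<s+\ep$;
\item a shell $s<|y'-x_i|<s+\ep$ inside one of the cylinders of Theorem \ref{geometry}.
\end{itemize}
Let $n$ be the dimension of $S$. The next result uses the familiar ideas of patching local gauges \cite{Uh} and of interpolating across a thin layer \cite{Lu}.

\begin{thm}\label{phase}
There are $\eta,C>0$ with the following property. Assume that a state in $S$ has energy at most $\eta\ep^{n-2}$ in every ball of radius $\ep$. Then there is a map $\psi:S\to S^1$, locally of the form $e^{\ii\chi}$ with $\chi\in H^1$, such that
$$\int_S|D_A\psi|^2+\ep^{-2}|\phi-\psi|^2\le C\int_Se.$$
Moreover, $\psi=\phi$ at distance greater than $C\ep$ from the support of the state.
\end{thm}

\begin{proof}
Rescale to $\ep=1$. Up to a uniformly bi-Lipschitz change of variables, $S$ is a product of intervals and circles. Cover it by boxes $Q$ of size comparable to one, with bounded overlap and with non-empty intersections of size comparable to one. Take a subordinate partition of unity $\zeta_Q$ with bounded gradients.

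On each box write $A=a_Q+\nabla\chi_Q$, with $a_Q$ divergence free and tangent to $\partial Q$. Then $\|a_Q\|_{L^6}\le C\|B\|_{L^2(Q)}$. Apply the Poincar\'e inequality to $e^{-\ii\chi_Q}\phi$ and use the potential term. This gives a constant $c_Q\in S^1$ such that $\psi_Q=c_Qe^{\ii\chi_Q}$ satisfies
$$\|\phi-\psi_Q\|_{L^2(Q)}^2+\|D_A\psi_Q\|_{L^6(Q)}^2\le C\int_Qe.$$
On $Q\cap Q'$, the function $\psi_Q\bar\psi_{Q'}-1$ is $O(\sqrt\eta)$ in $L^2$ and its gradient is $O(\sqrt\eta)$ in $L^6$. By Morrey's inequality it is uniformly small.

Hence $\tilde\psi=\sum\zeta_Q\psi_Q$ is uniformly close to $\psi_Q$ on each $Q$, and we may take $\psi=\tilde\psi/|\tilde\psi|$. The estimate follows from
$$D_A\tilde\psi=\sum_Q\zeta_QD_A\psi_Q+(\psi_Q-\phi)\nabla\zeta_Q.$$
Finally, $\psi_Q=\phi$ on every box which carries no energy.
\end{proof}

Let $S$ be a ring or a shell as in the theorem. The field $v=-\ii\bar\psi D_A\psi$ satisfies $\curl v=-B$. Let $\zeta$ be a radial cut-off, equal to $1$ near the inner edge of $S$ and to $0$ near the outer edge, with $|\nabla\zeta|\le C/\ep$. We \emph{cut} the state by replacing it in $S$ with
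\begin{equation}\label{cut}
\big(\zeta\phi+(1-\zeta)\psi,\ A+(1-\zeta)v\big).
\end{equation}
The new magnetic field is $\zeta B-\nabla\zeta\times v$, so the new energy in $S$ is at most $C\int_Se$.

Near the outer edge, (\ref{cut}) is a pure gauge with phase $m\vartheta+\chi$, where $\vartheta$ is the polar angle, $m\in\mathbb Z$ and $\chi\in H^1$. We extend it outwards as a pure gauge. The resulting \emph{inner state} has \emph{degree} $m$: the fluxes of $B$ and of $\mu$ through almost every cross-section equal $2\pi m$. Inner states with disjoint supports are combined by multiplying the $\phi$'s and adding the $A$'s. Their energy densities then add.

In the plane, exchanging $\zeta$ with $1-\zeta$ and removing the phase $m\vartheta$ gives an \emph{outer state} in the same way. For a compactly supported state, the degrees of the inner and outer states add up to the original degree.

Let $\tau_m$ be the infimum of the energy over compactly supported planar states of degree $m$. It does not depend on $\ep$, and $\tau_{-m}=\tau_m$. Since $|\mu|\le Ce$, we have $\tau_m\ge c|m|$. We may therefore fix $d\ge1$ with
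$$\tau:=\tau_d=\min_{m\ne0}\tau_m>0.$$
The value of $d$ plays no role.

\begin{thm}\label{plane}
There are $\eta_1,R_0,C>0$ such that, for all $R\ge R_0$:
\begin{enumerate}
\item[(i)] a compactly supported planar state of degree $\pm d$ and energy $\tau+\gamma$, with $\gamma\le\eta_1$, has energy at most $\gamma+C/R$ outside some disc of radius $R\ep$;
\item[(ii)] some state of degree $d$, supported in a disc of radius $2R\ep$, has energy at most $\tau+C/R^2$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\ep=1$ and $\eta_1=\eta/2$. Some unit disc carries energy greater than $\eta$. Otherwise Theorem \ref{phase}, applied in a large square, would give a compactly supported $v$ with $\curl v=-B$, and the degree would vanish.

Among the concentric unit rings with radii between $R/2$ and $R$, one has energy at most $C/R$. Cut there. The outer state has energy at most $\tau+\gamma-\eta+C/R<\tau$, so its degree is zero. The inner state thus has degree $\pm d$ and energy at least $\tau$. This proves (i).

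For (ii), start from a state with $\gamma\le R^{-2}$. By (i), some unit ring with radii between $R$ and $2R$ has energy at most $C/R^2$. Cut there and keep the inner state, which has degree $d$ for the same reason.
\end{proof}

\section{The existence of permanent currents}

We work in $\Omega_k$. The change of variables $y\mapsto y/\lambda_k$, $A\mapsto\lambda_kA$ turns (\ref{J}) into $\lambda_k$ times the same functional with penetration depth $\ep/\lambda_k$. Until the end of the proof of Theorem \ref{trap}, the letter $\ep$ denotes this rescaled depth.

By Theorem \ref{system}(b), there are $r_0\in(0,r/2)$ and $c_0\in(0,1/2)$ such that
\begin{equation}\label{well}
E(x)-E(0)-\Lambda\,b\cdot x\ge c_0\qquad\text{if }|x|=r_0\text{ and }|\Lambda-1|\le c_0.
\end{equation}
We assume that
\begin{equation}\label{window}
\Lambda:=\frac{\tau\theta_k}{(2\pi d\ep)^2}\in[1-c_0,1+c_0].
\end{equation}
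Then $\ep$ is comparable to $k^{-11}$, and $L=\sum L_i$ satisfies $L\sqrt\ep\to0$.

For $x\in(\R^2)^N$, let $Z_s(x)$ be the union of the cylinders $\Omega_k\cap\{|y'-x_i|<s\}$, each written in its own coordinates. Fix $\chi_0\in C_c^\infty(1,2)$ with integral $1$. Fix also a cut-off $\zeta_0(y')$, equal to $1$ for $|y'|\le2r$ and supported in $|y'|<3r$. In the $i$-th cylinder put
$$F_i=\frac{q_i}{2\pi d}\int\chi_0(z)\zeta_0\,\mu_z,\qquad X_i=\frac{q_i}{2\pi d}\int\chi_0(z)\zeta_0\,y'\mu_z.$$
Let $\mathcal C_k$ be the set of $(\phi,A)\in U$ with $|\phi|\le1$ and
\begin{equation}\label{constraints}
\int_{\Omega_k\setminus Z_r(0)}e\le\delta_0,\qquad|F_i-1|\le\frac1{2d}\ \text{ for all }i,\qquad|X|\le r_0.
\end{equation}

\begin{thm}\label{trap}
Let $\delta_0>0$ be small enough, depending on $\kappa$ and $r$. If $k$ is large and (\ref{window}) holds, then $J$ attains its minimum on $\mathcal C_k$, and every minimizer satisfies all inequalities in (\ref{constraints}) strictly.
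\end{thm}

\begin{proof}
\emph{Step 1: an upper bound.} By Theorem \ref{plane}(ii), there are planar states of degree $\pm d$ and energy at most $\tau+C\ep^2$, supported in a small fixed disc. Place one of degree $q_id$ on the axis of the $i$-th cylinder, independently of $z$. If the disc is small enough, the combined state satisfies (\ref{constraints}). Its interior energy is at most $\tau L+C\ep$.

For the planar state, $B=\mu-\curl j$ with $\|\mu\|_{L^1}+\|j\|_{L^2}+\ep\|B\|_{L^2}\le C$. Splitting the Fourier transform at frequency $1/\ep$ gives $\|B\|^2_{\dot H^{-1/2}}\le C/\ep$. The exterior of $\Omega_k$ contains the half-space above each face, so the charge of the combined state has squared norm at most $C/\ep$. By Theorem \ref{dual},
\begin{equation}\label{upper}
\inf_{\mathcal C_k}J\le\tau L+C\ep.
\end{equation}

In the gauge $\operatorname{div}A=0$, minimizing sequences are bounded in $U$. The functional $J$ and the integral in (\ref{constraints}) are weakly lower semicontinuous. Since $\mu=\curl(j+A)$, the quantities $F_i$ and $X_i$ are weakly continuous. Thus the minimum is attained.

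Suppose that, along a sequence $k\to\infty$, there are minimizers $u$ for which one of the inequalities (\ref{constraints}) is an equality. We pass to subsequences freely, and assume that $X\to x$.

\emph{Step 2: consequences of a cut.} In each cylinder write $e=e^\perp+e^\parallel$, where
$$e^\parallel=\tfrac12|(D_A\phi)_z|^2+\tfrac{\ep^2}2|B'|^2$$
and a prime denotes the components perpendicular to the axis. Then $e^\perp$ is the planar energy density of the slices, and $|\mu'|\le C(e\,e^\parallel)^{1/2}$.

Consider cylinders $Z_s=Z_s(\bar x)$ with $Z_{s+\ep}\subset Z_{2r}(0)$, and let $f(s)$ be the energy of $u$ in $\Omega_k\setminus Z_s$. Call $s\ge\ep$ \emph{good} if
$$f(s)\le\delta_0\quad\text{and}\quad f(s)-f(s+\ep)\le\eta\ep.$$
For good $s$, cut $u$ along the $N$ shells and let $u^s$ be the combination of the inner states. We mark its quantities by the index $s$. Then
\begin{equation}\label{saving}
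\int e^s\le\int e-f(s)+C\big(f(s)-f(s+\ep)\big).
\end{equation}
The cut changes $F_i$ and $X_i$ by at most $Cf(s)$, and it makes $dF_i$ an integer. If $\delta_0$ is small, $u^s$ therefore has degree $q_id$ in the $i$-th cylinder. Hence its slice energy $\mathcal E_i(z)$ is at least $\tau$ for almost every $z\in I_i=(2\ep,L_i-2\ep)$. Comparing with (\ref{upper}) and (\ref{saving}), we obtain
\begin{equation}\label{excess}
f(s)+\int(e^s)^\parallel+\sum_i\int_{I_i}(\mathcal E_i-\tau)\,dz+\sum_i\int_{\{z\notin I_i\}}e^s\le C\ep.
\end{equation}
The constant does not depend on $s$ or $\bar x$.

\emph{Step 3: the vortices are straight.} Take $\bar x=0$. If $\delta_0\le\eta r/2$, there is a good radius $s\in[r,2r-\ep]$. By (\ref{excess}), $F_i\to1$.

Consider the centers of the slices,
$$X_i(z)=\frac{q_i}{2\pi d}\int y'\mu^s_z\,dy'.$$
Since $\mu^s$ is divergence free, their oscillation on $I_i$ is at most $C\int|(\mu^s)'|\le C\sqrt{L\ep}$. Their $\chi_0$-average is $X_i+O(\ep)$. So $X_i(z)\to x_i$ uniformly.

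By (\ref{excess}), the slices with $\mathcal E_i>\tau+\sqrt\ep$ carry a total energy at most $C\sqrt\ep$. On each remaining slice, Theorem \ref{plane}(i) gives a disc of radius $\sqrt\ep$ outside which the energy is at most $C\sqrt\ep$. Since $|\mu_z|\le Ce^\perp$, this disc lies within $C\sqrt\ep$ of $X_i(z)$. Recalling that $L\sqrt\ep\to0$, we conclude that
\begin{equation}\label{straight}
\int_{\Omega_k\setminus Z_s(x)}e\to0\qquad\text{for every fixed }s>0.
\end{equation}
The first two conditions in (\ref{constraints}) are thus strict for large $k$. Hence $|x|=r_0$.

From now on $\bar x=x$. Fix $r_1\in(0,r/4)$. By (\ref{straight}) there is a good radius in $(r_1/2,r_1)$, so (\ref{excess}) gives $f(r_1)\le C\ep$. It follows that every subinterval of $[r_1,2r_1]$ of length $C_1\ep$ contains some $[s,s+\ep]$ with $s$ good, for a suitable $C_1$.

\emph{Step 4: the flux through the faces.} Let $[s,s+\ep]\subset[r_1,2r_1]$ with $s$ good, and let $\sigma^s$ be the charge of $u^s$. Let $\psi$ be a smooth function on one of the $2N$ faces, with outer normal $\mathbf n$. We claim that
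\begin{equation}\label{flux}
|\sigma^s(\psi)|\le C\big(\sup|\psi|+r_1\sup|\nabla\psi|\big),
\end{equation}
where the suprema are taken within $3r_1$ of the end of the line $y'=x_i$.

Extend $\psi$ as $(1-\varrho/\ep)_+\psi$, where $\varrho$ is the distance to the face. Then
$$\sigma^s(\psi)=\int_{\{\varrho<\ep\}}\ep^{-1}\psi\,B^s\cdot\mathbf n+(1-\varrho/\ep)\,B^s\cdot\nabla\psi.$$
In the first term write $B^s=\mu^s-\curl j^s$, and integrate by parts parallel to the face. The part of the layer which meets the support has volume at most $Cr_1^2\ep$. By (\ref{excess}), its energy is at most $C\ep$. On this layer, therefore,
$$\ep^{-1}\int|\mu^s|\le C,\qquad\ep^{-1}\int|j^s|+\int|B^s|\le Cr_1.$$
This proves (\ref{flux}). In particular, $\|\rho^h*\sigma^s\|\le Ch^{-4}$ for $h\le r$.

\emph{Step 5: a cut which costs $o(\ep^2)$.} We claim that, along a subsequence, there are radii $s$ as in Step 4 with
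\begin{equation}\label{cheap}
\hat J(u^s)\le J(u)+o(\ep^2).
\end{equation}
Otherwise there is $c_1>0$ such that $\hat J(u^s)\ge J(u)+c_1\ep^2$ for all such $s$ and all large $k$.

Let $r_1\le\alpha<\beta\le2r_1$ with $\beta-\alpha\ge3C_1\ep$, and put $h=(\beta-\alpha)/6$. Choose good shells $[s',s'+\ep]$ and $[s,s+\ep]$ in the first and last thirds of $[\alpha,\beta]$. By (\ref{trace}),
$$\ep^2\|\sigma^s-\sigma^{s'}\|^2\le C\big(f(\alpha)-f(\beta)\big).$$
The charge $\tilde\sigma=\sigma_u-\sigma^s$ is carried outside $Z_s$. By Theorem \ref{smooth}(i),
\begin{align*}
\tfrac12\|\sigma^s\|^2-\tfrac12\|\sigma_u\|^2&=-\langle\sigma^s,\tilde\sigma\rangle-\tfrac12\|\tilde\sigma\|^2\\
&\le\|\sigma^s-\sigma^{s'}\|^2-\langle\rho^h*\sigma^{s'},\tilde\sigma\rangle-\tfrac14\|\tilde\sigma\|^2.
\end{align*}
Together with (\ref{saving}), this gives
\begin{equation}\label{hole}
f(\beta)+c_1\ep^2\le C\big(f(\alpha)-f(\beta)\big)+\ep^2\Big(|\langle\rho^h*\sigma^{s'},\tilde\sigma\rangle|-\tfrac14\|\tilde\sigma\|^2\Big).
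\end{equation}

By Step 4, the last bracket is at most $Ch^{-8}$. Filling the hole, as in \cite{Wi}, we find
$$f(\beta)\le\vartheta f(\alpha)+C\ep^2(\beta-\alpha)^{-8}$$
with a constant $\vartheta<1$. We iterate this inwards from $3r_1/2$, with steps $r_1/(4n^2)$ for $1\le n\le\ep^{-1/3}$. The steps add up to less than $r_1/2$, and $\sum\vartheta^nn^{16}<\infty$. Hence
$$f(3r_1/2)\le C_2\ep^2,$$
where $C_2$ may depend on $r_1$.

Now fix a large integer $n$. Choose $[\alpha,\beta]\subset[3r_1/2,2r_1]$ of length $r_1/(2n)$ with $f(\alpha)-f(\beta)\le C_2\ep^2/n$. The field $B-B^s$ in $\Omega_k$ is now bounded in $L^2$, so $\|\tilde\sigma\|$ is bounded. Moreover,
$$B-B^s=(\mu-\mu^s)-\curl(j-j^s),\qquad\|\mu-\mu^s\|_{L^1}+\|j-j^s\|^2_{L^2}\le Cf(s)\to0.$$
So this field, extended by zero and seen from $P_k$ or from $P_k'$, tends weakly to zero in $L^2$. Thus $\tilde\sigma$ tends to zero on fixed test functions translated to these points.

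Since $h$ is now fixed, (\ref{flux}) bounds $\rho^h*\sigma^{s'}$ in $C^1$ near each face. Its two parts, seen from $P_k$ and $P'_k$, therefore converge in $L^{6/5}$ along a subsequence. The last assertion of Theorem \ref{limit} yields $\langle\rho^h*\sigma^{s'},\tilde\sigma\rangle\to0$. Then (\ref{hole}) gives $c_1\le CC_2/n$, which is false for large $n$. This proves (\ref{cheap}).

\emph{Step 6: moving the vortices back.} Take $u^s$ as in (\ref{cheap}). Transport its $i$-th inner state, with $A$ treated as a one-form, by the map
$$(y',z)\mapsto\Big(y'-x_i,\ z+\theta_k(\tilde b_i\cdot x_i)\int_0^z\chi_0\Big).$$
This maps the $i$-th cylinder of $Z_{2r_1}(x)$ onto that of $Z_{2r_1}(0)$. Near each end it is a translation along the face. Let $\tilde u$ be the combination of the transported states. It is supported in $Z_r(0)$, and it has $F_i=1$ and $|X|\le Cr_1$. So it satisfies (\ref{constraints}) if $r_1$ is small.

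Stretching the axis by a factor $\gamma$ turns the energy into $\int\gamma e^\perp+\gamma^{-1}e^\parallel$. By (\ref{excess}) and (\ref{window}), the interior energy changes by
$$\theta_k\big(\tau\,b\cdot x+o(1)\big)=(2\pi d\ep)^2\big(\Lambda\,b\cdot x+o(1)\big).$$

By Theorem \ref{smooth}(ii), the exterior energy changes by
$$\tfrac{\ep^2}2\big(\|\rho^r*\sigma_{\tilde u}\|^2-\|\rho^r*\sigma^s\|^2\big).$$
The total charge is $2\pi dq_i$ at the upper end of the $i$-th line and $-2\pi dq_i$ at its lower end. Apply (\ref{flux}) to $\rho^r(y-\cdot)$ minus its value at the end. It shows that both smoothed charges are, up to an error $O(r_1)$, sums of the corresponding multiples of $\rho^r$ centered at the ends. By Theorems \ref{geometry} and \ref{limit}, the exterior energy therefore changes by
$$(2\pi d\ep)^2\big(E(0)-E(x)+O(r_1)+o(1)\big).$$

Adding these changes, and using (\ref{well}) and (\ref{cheap}), we obtain
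$$\hat J(\tilde u)\le J(u)-(2\pi d\ep)^2\big(c_0-Cr_1-o(1)\big),$$
with $C$ independent of $r_1$. By Theorem \ref{dual}, some element of $\mathcal C_k$ has energy $\hat J(\tilde u)$. For small $r_1$ and large $k$ this contradicts the minimality of $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $(\phi,A)$ be a minimizer given by Theorem \ref{trap}, and let $(\phi_n,A_n)\to(\phi,A)$ in $U$. Put $\phi'_n=\phi_n/\max(1,|\phi_n|)$. Then $J(\phi_n',A_n)\le J(\phi_n,A_n)$. Also $\phi'_n\to\phi$ in $L^2$ and $|\nabla\phi_n'|\le|\nabla\phi_n|$, so $\phi'_n\to\phi$ in $H^1$. Since (\ref{constraints}) holds strictly, $(\phi_n',A_n)\in\mathcal C_k$ for large $n$. Hence $(\phi,A)$ is a local minimizer in $U$.

If $j\equiv0$, then $B$ is curl free, divergence free and square integrable, so $B=0$. Then $\mu=0$, contradicting $F_i\ge1/2$. Thus $(\phi,A)$ is a permanent current.

We now return to $\Omega$ and to the original meaning of $\ep$. Condition (\ref{window}) becomes
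$$\frac{\tau k^{-32}}{(2\pi d\ep)^2}\in[1-c_0,1+c_0].$$
For small $\ep$ it holds for at least $c\,\ep^{-1/16}$ integers $k$, all of them large.

The corresponding sets $\mathcal C_k$ are gauge invariant, and they are pairwise disjoint. Indeed, let $k'<k$. A state in $\mathcal C_{k'}$ has energy at least $c'\lambda_{k'}$ on the support of its test function $\chi_0\zeta_0$, because $F_i\ge1/2$ and $|\mu|\le Ce$. By Theorem \ref{geometry}(iii), a state in $\mathcal C_k$ has energy at most $\delta_0\lambda_k$ there. It suffices to take $\delta_0<c'$.
\end{proof}

\section{The result for generic samples}

In this last section we prove Theorem \ref{generic}. Let $\Omega$, $\kappa$, $\ep$ and $k$ be as in the preceding proof. For a nearby sample $\Omega'$ and a nearby $\kappa'$, define $\mathcal C_k(\Omega',\kappa')$ by the same conditions, with the same infinite cylinders, test functions, constants and $\ep$. For finitely many $k$ these sets remain disjoint, by the argument just given.

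\begin{thm}\label{stable}
If $(\Omega',\kappa')$ is close enough to $(\Omega,\kappa)$, then the corresponding functional attains its minimum on $\mathcal C_k(\Omega',\kappa')$, and every minimizer is a permanent current.
\end{thm}

\begin{proof}
Let $(\Omega^n,\kappa_n)\to(\Omega,\kappa)$. Extend a minimizer for $(\Omega,\kappa)$ so that $\phi\in H^1(\R^3)$ and $|\phi|\le1$. Since it satisfies (\ref{constraints}) strictly, it belongs to $\mathcal C_k(\Omega^n,\kappa_n)$ for large $n$. So minimizers $u_n$ exist, and the upper limit of their energies is at most $\min_{\mathcal C_k}J$.

In the gauge $\operatorname{div}A_n=0$, a subsequence converges weakly in $H^1_{\rm loc}(\Omega)\times\dot H^1$. By lower semicontinuity, the limit $u$ lies in $\mathcal C_k$ and is a minimizer, and the energies converge.

The integral in (\ref{constraints}) and the rest of the energy are separately lower semicontinuous, so each of them converges. The quantities $F_i$ and $X_i$ converge as well. By Theorem \ref{trap}, $u$ satisfies (\ref{constraints}) strictly. Hence so does $u_n$ for large $n$, and $u_n$ is a permanent current as before.
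\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
Fix $m$, and let $\Omega$ be a sample constructed for Theorem \ref{main}. For each $\kappa\in[1/m,m]$, choose $\ep(\kappa)<1/m$ so small that Theorem \ref{trap} applies to at least $m$ values of $k$. By Theorem \ref{stable},
$$\mathcal N(\Omega',\kappa',\ep(\kappa))\ge m$$
for all $(\Omega',\kappa')$ in a product neighborhood of $(\Omega,\kappa)$.

Finitely many of the resulting intervals of $\kappa'$ cover $[1/m,m]$. Intersecting the corresponding neighborhoods of $\Omega$ gives an open set of samples with the required property. Let $\mathcal G_m$ be the union of these sets over all such $\Omega$. It is open, and it is dense by Theorem \ref{main}.

The space of samples is locally compact. By Baire's theorem, $\bigcap_m\mathcal G_m$ is a dense $G_\delta$ set, and each of its elements satisfies the last assertion of the theorem.
\end{proof}

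\end{document}
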